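# Extrapolation Dominates Averaging: A Guarantee for the Vector Epsilon Algorithm on Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient methods for games rotate around the equilibrium. The usual remedy is to average the iterates, with weights that must be tuned. We prove that Wynn's vector epsilon algorithm (VEA), which has no parameters, is never worse than the best choice of weights. For every affine nonexpansive iteration, including extra-gradient on any convex-concave quadratic game, the VEA output computed from $x_0,\dots,x_{2k}$ is at least as close to the solution as every symmetric average of these points, and as every convex combination of $x_0,\dots,x_k$. The constant is exactly one, with no assumption on dimension, conditioning or normality. Optimal sublinear and linear rates follow simultaneously. On bilinear games, VEA applied to plain gradient descent-ascent is exactly instance-optimal among gradient-span methods. On general convex-concave quadratics that combination has no worst-case rate at all. A regularized version extends the guarantee to nonlinear and noisy games, up to an additive term.

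## 1 Introduction

Training a generative adversarial network means solving a game, and gradient steps in games tend to circle the equilibrium. Many remedies combine past iterates. Examples are uniform and exponential averaging [7, 23], Lookahead [4], Halpern anchoring [15, 18] and restarted averaging [1]. Each has a window, a decay rate or a schedule. The best setting depends on the position of the solution, which is unknown.

He, Zhao, Xi and Ho [12] proposed letting the data choose the weights. Their method AGE couples extra-gradient with the vector epsilon algorithm of Wynn [22]. Their acceleration analysis is asymptotic and concerns bilinear games. It leaves open a basic question: after finitely many steps, is VEA any better than averaging? There is reason for doubt. VEA is not defined by minimizing anything, and it repeatedly divides by small differences.

We show that, for every affine nonexpansive iteration, the VEA output $\hat x_k$ computed from $x_0,\dots,x_{2k}$ satisfies

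$$\|\hat x_k-x^*\|\le \operatorname{dist}\big(x^*,\operatorname{conv}\{x_0,\dots,x_k\}\big).$$

The right side is the error of an oracle that sees $x^*$ before choosing its weights. Our contributions are as follows.

- We prove that VEA dominates averaging, using an exact energy identity. This gives a mean ergodic theorem for VEA and optimal rates without tuning.
- We prove that VEA with gradient descent-ascent is instance-optimal on bilinear games, but can stagnate on convex-concave quadratics. The extra-gradient step prevents this failure.
- We prove an oracle inequality for a regularized VEA under arbitrary bounded perturbations.

**Outline:** Sec 2 recalls extra-gradient and VEA. Sec 3 specifies the method and Sec 4 states the results. Complete proofs are in Secs A.1–A.3, and related work is in Sec A.4.

## 2 Background

Vectors lie in a real Hilbert space, and all operators are bounded. The inner product $a\cdot b$ is extended *bilinearly* to complex vectors. Arithmetic is exact.

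### 2.1 Extra-gradient method

A zero-sum game $\min_\theta\max_\phi\mathcal L(\theta,\phi)$ has the vector field $F=(\nabla_\theta\mathcal L,-\nabla_\phi\mathcal L)$. If $\mathcal L$ is a convex-concave quadratic with an equilibrium $x^*$, then $F(x)=A(x-x^*)$ with $A$ *monotone*: $Ah\cdot h\ge0$ for all $h$. We call any such field a monotone affine game, and let $L\ge\|A\|$. Bilinear games have $A^\top=-A$.

Gradient descent-ascent (GDA) and extra-gradient (EG) [14] are

$$\text{GDA: } x_{j+1}=x_j-\eta F(x_j),\qquad \text{EG: } x_{j+1}=x_j-\eta F\big(x_j-\eta F(x_j)\big).$$

Both have the form

$$x_{j+1}-x^*=M(x_j-x^*),\tag{1}$$

with $M=I-\eta A$ and $M=I-\eta A+\eta^2A^2$ respectively. EG is nonexpansive when $0<\eta\le1/L$. Indeed, with $g=h-\eta Ah$,

$$\|Mh\|^2=\|h\|^2-2\eta\,Ag\cdot g-\|h-g\|^2+\eta^2\|A(h-g)\|^2\le\|h\|^2.$$

If (1) has several fixed points, $x^*$ denotes the one nearest to $x_0$. We write $e=x_0-x^*$.

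### 2.2 Nonlinear extrapolation acceleration

For a nonzero vector put $a^{-1}=a/\|a\|^2$. VEA builds the table

$$\epsilon_{-1}^{(n)}=0,\qquad \epsilon_0^{(n)}=x_n,\qquad \epsilon_{m+1}^{(n)}=\epsilon_{m-1}^{(n+1)}+\big(\epsilon_m^{(n+1)}-\epsilon_m^{(n)}\big)^{-1}.\tag{2}$$

The entry $\epsilon_{2k}^{(0)}$ depends on $x_0,\dots,x_{2k}$ and estimates the fixed point.

## 3 Proposed Method

AGE feeds extrapolated gradients back into the iteration. We instead put VEA where one would normally put an average: it reads the iterates and produces the output.

**Algorithm 1** (VEA in place of averaging)

1. Run the base method to obtain $x_0,\dots,x_{2k}$, where $k\ge1$.
2. Compute (2) column by column.
3. If two neighbouring entries of a column $m\ge0$ are equal, stop and return that entry as $\hat x_k$.
4. Otherwise return $\hat x_k=\epsilon_{2k}^{(0)}$.

This takes $O(k^2)$ vector operations and no further gradients.

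For perturbed data we use a regularized version with a parameter $\sigma>0$. Let $\mathbf b_0,\dots,\mathbf b_{2k}$ be the standard basis of $\mathbb R^{2k+1}$. Apply Algorithm 1 to the padded vectors

$$\big(x_j,\ \sigma\sqrt{2k-j}\,\mathbf b_j\big),\qquad 0\le j\le 2k,\tag{3}$$

and let $\hat x_k^\sigma$ be the first component of the result.

## 4 Theoretical analysis

Call $w\in\mathbb R^{2k+1}$ a *symmetric weight vector* if $\sum_jw_j=1$ and $w_j=w_{2k-j}$. Negative weights are allowed.

### 4.1 Nonexpansive iterations

**Theorem 4.1.** *Let the iterates satisfy (1) with $\|M\|\le1$. For every $k\ge1$:*

*(a) For every symmetric weight vector $w$,*
$$\|\hat x_k-x^*\|\le\Big\|\sum_{j=0}^{2k}w_jx_j-x^*\Big\|.$$

*(b) $\|\hat x_k-x^*\|\le\operatorname{dist}(x^*,\operatorname{conv}\{x_0,\dots,x_k\})$.*

*(c) If $M$ is an isometry, then $\hat x_k$ is the point of the affine hull of $x_0,\dots,x_{2k}$ nearest to $x^*$.*

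Part (b) also covers schemes that feed their averages back. Since the base map is affine, any procedure that applies it at most $k$ times and otherwise forms convex combinations stays in $\operatorname{conv}\{x_0,\dots,x_k\}$. This includes all the schemes listed in Sec 1, under any schedule. With twice their number of steps, VEA matches or beats each of them on every instance.

The theorem holds in any inner product, provided (2) uses the same one. For example, alternating GDA on $\theta^\top B\phi$ preserves $\|\theta\|^2+\|\phi\|^2-\eta\,\theta^\top B\phi$. Part (c) applies in this norm when $\eta\|B\|<2$.

**Corollary 4.2.** *In the setting of Theorem 4.1, $\hat x_k\to x^*$. If $e=(I-M)^\nu v$ for an integer $\nu\ge1$, then*

$$\|\hat x_k-x^*\|\le\Big(\frac{2}{2\lfloor k/\nu\rfloor+1}\Big)^{\nu}\|v\|.\tag{4}$$

*For $\nu=1$, no rule that returns an affine combination of $x_0,\dots,x_{2k}$ has a smaller worst-case constant.*

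*In particular, for EG with $\eta=1/(2L)$ on a monotone affine game:*

*(i) If $e=A^\nu v$, then $\|\hat x_k-x^*\|\le(8\nu L/k)^\nu\|v\|$.*

*(ii) If $\|Ah\|\ge\gamma\|h\|$ on $(\ker A)^\perp$ with $\gamma>0$, then $\|\hat x_k-x^*\|\le\exp\big(1-\gamma k/(22L)\big)\|e\|$.*

The orders in (i) and (ii) are the best possible for first-order methods [2, 17]. The algorithm knows neither $\nu$ nor $\gamma$, and strong monotonicity is not required.

### 4.2 Bilinear problem and the role of the extra-gradient step

GDA can diverge, so Theorem 4.1 does not apply to it. Nevertheless, its extrapolation never moves farther from the solution than $x_0$.

**Theorem 4.3.** *Run GDA with any $\eta>0$ on a monotone affine game. For every real polynomial $g$ of degree at most $k$ with $g(0)=1$,*

$$\|\hat x_k-x^*\|\le\|g(A^2)e\|.$$

*If $A^\top=-A$, then $\hat x_k$ is the point of $x_0+\operatorname{span}\{Ae,\dots,A^{2k+1}e\}$ nearest to $x^*$.*

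Consider any method whose points lie in $x_0$ plus the span of the observed values of $F$. On a bilinear game, no such method gets closer to $x^*$ with $2k+1$ evaluations than VEA does with $2k$.

One might hope that the extra-gradient step is then unnecessary. The next theorem shows otherwise.

**Theorem 4.4.** *For all integers $k\ge\nu\ge1$ there are a finite-dimensional convex-concave quadratic game with a unique equilibrium, and a start with $e=A^\nu v\ne0$, such that GDA with any $\eta>0$ gives*

$$\|\hat x_k-x^*\|\ge\tfrac13(16\nu)^{-\nu}\|A\|^\nu\|v\|.$$

This lower bound does not decrease with $k$. On the same problems, EG followed by VEA has error $O(k^{-\nu})$.

### 4.3 Nonlinear and noisy iterations

**Theorem 4.5.** *Suppose that $x_{j+1}-x^*=M(x_j-x^*)+\xi_j$ for $j<2k$, with $\|M\|\le1$ and $\|\xi_j\|\le\xi$. Suppose also that $\|x_j-x^*\|\le R$ for $j\le 2k$. If $\sigma^2>4kR\xi$, then for every symmetric weight vector $w$,*

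$$\|\hat x_k^\sigma-x^*\|^2\le\Big\|\sum_jw_jx_j-x^*\Big\|^2+k\sigma^2\sum_jw_j^2.$$

*Moreover, $\|\hat x_k^\sigma-x^*\|\le\operatorname{dist}(x^*,\operatorname{conv}\{x_0,\dots,x_k\})+k\xi+\sigma\sqrt k$.*

The perturbations can be gradient noise or Taylor remainders. For EG on a monotone game with Lipschitz Jacobian, one may take $R=\|e\|$ and $\xi=O(R^2)$. With $\sigma^2=5kR\xi$, the excess squared error over uniform averaging is $O(kR^3)$, whatever the conditioning.

No method can avoid an additive term for nonlinear maps. The real numbers $x_j=(-1/2)^j$, $j\le2k$, are iterates of piecewise linear contractions whose fixed point can be anywhere in a small interval around $0$. That interval lies in $\operatorname{conv}\{x_0,x_1\}$, so the oracle has error zero although the data do not determine $x^*$.

## 5 Conclusion

On affine nonexpansive iterations, VEA does at least as well as any tuned average, up to a factor two in the number of steps. On general monotone affine games, extra-gradient supplies the nonexpansiveness, and without it the rate can disappear. We have not analyzed the feedback loop of AGE itself. Theorem 4.5 is a worst-case bound and does not establish variance reduction.

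## A Appendix

### A.1 Relationship between Shanks transformation and VEA

Put $u_j=x_{j+1}-x_j$ and consider the formal series $f(z)=\sum_ju_jz^{-j-1}$, with missing terms set to zero. For a real polynomial $q$, let $p$ be the polynomial part of $qf$. If $q(1)=1$, then $x_0+p(1)=\sum_jq_jx_j$. For iterates of the form (1),

$$p(z)=\frac{q(z)-q(M)}{z-M}\,u_0,\tag{5}$$

where the quotient is a polynomial in $z$ and $M$.

Call $q$ *admissible* if $\deg q=2k$, $q(1)=1$, and $q$ divides $p\cdot p$. The following description of VEA is classical [8, 9, 16, 19]. We prove it because Lemma A.2 uses the construction.

**Lemma A.1.** *If (2) reaches $\epsilon_{2k}^{(0)}$ without division by zero, then an admissible $q$ exists. Every admissible $q$ satisfies $\epsilon_{2k}^{(0)}=\sum_jq_jx_j$.*

*Proof.* Assign real symmetric anticommuting matrices with square $I$ to an orthonormal basis of $\operatorname{span}\{x_0,\dots,x_{2k}\}$. Each vector $a$ then becomes a symmetric matrix with $a^2=\|a\|^2I$, and $a^{-1}$ is its matrix inverse. For a vector sequence $s$ and a matrix polynomial $P=\sum_iP_iz^i$, write $s[P]=\sum_is_iP_i$. Thus $u[P]=x[(z-1)P]$.

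*Recurrences.* Let $\delta_m^{(n)}=\epsilon_m^{(n+1)}-\epsilon_m^{(n)}$, abbreviated to $\delta$. Let $\alpha_m=1$ for even $m$ and $\alpha_m=z-1$ for odd $m$. Define $P_{-1}^{(n)}=0$, $P_0^{(n)}=I$ and

$$P_{m+1}^{(n)}=P_{m-1}^{(n+1)}+\alpha_mP_m^{(n+1)}\delta^{-1}.\tag{6}$$

For $m\ge0$, the polynomial $P_m^{(n)}$ has degree $\lfloor m/2\rfloor$ and an invertible leading coefficient. Also $P_{2j}^{(n)}(1)=I$. We claim that, whenever both entries defining $\delta$ exist,

$$P_m^{(n+1)}-P_m^{(n)}=\alpha_{m-1}P_{m-1}^{(n+1)}\delta.\tag{7}$$

This is trivial for $m=0$. Since $\alpha_m\alpha_{m\pm1}=z-1$, equations (6) and (7) imply

$$P_{m+1}^{(n)}=zP_{m-1}^{(n+1)}+\alpha_mP_m^{(n)}\delta^{-1},\tag{8}$$

$$zP_m^{(n+1)}-P_m^{(n)}=\alpha_{m+1}P_{m+1}^{(n)}\delta.\tag{9}$$

Equation (9) also holds for $m=-1$. Subtract (6) at $n$ from (8) at $n+1$, and apply (9) at $(m-1,n+1)$. This gives

$$P_{m+1}^{(n+1)}-P_{m+1}^{(n)}=\alpha_mP_m^{(n+1)}\Big(\delta_{m-1}^{(n+1)}+(\delta_m^{(n+1)})^{-1}-(\delta_m^{(n)})^{-1}\Big).$$

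By (2) the bracket is $\delta_{m+1}^{(n)}$, so (7) follows by induction.

*Shanks equations.* For $n\le i\le n+j$ we have

$$x[z^iP_{2j}^{(n)}]=\epsilon_{2j}^{(n)},\qquad u[z^iP_{2j+1}^{(n)}]=I.\tag{10}$$

The first identity is trivial for $j=0$. By (9) with $m=2j$, it implies the second. By (9) with $m=2j+1$, the second implies $u[z^iP_{2j+2}^{(n)}]=0$ for $n\le i\le n+j$. Hence $x[z^iP_{2j+2}^{(n)}]$ is constant for $n\le i\le n+j+1$. At $i=n+1$, equations (6) and (2) identify its value as $\epsilon_{2j+2}^{(n)}$. This proves (10).

*Scalar products.* For large real $z$, all $P_m^{(n)}(z)$ with $m\ge0$ are invertible. We claim that $P_{m+1}^{(n)}(z)$ is obtained from each of $P_m^{(n)}(z)$ and $P_m^{(n+1)}(z)$ by right multiplication with a vector. This is clear for $m=0$. By the claim for $m-1$, and since inverses of vectors are vectors, $P_{m-1}^{(n+1)}(z)$ is obtained from each of those two matrices in this way. Substituting in (8) and (6) proves the claim for $m$.

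So each $P=P_m^{(n)}$ is a product of vectors for large real $z$. Therefore $PP^\top=P^\top P$ is a scalar polynomial $q_P$, of degree $2\deg P$.

Now suppose $\deg P=j$ and $s[z^iP]=0$ for $i<j$. Let $f_s=\sum_is_iz^{-i-1}$, and let $N$ be the polynomial part of $f_sP$. Then $f_sP-N=O(z^{-j-1})$. Multiplying by $P^\top$ shows that the polynomial part of $q_Pf_s$ is $NP^\top$, and that

$$\sum_{i\ge0}s[z^iq_P]\,z^{-i-1}=\Big(\sum_{i\ge j}s[z^iP]\,z^{-i-1}\Big)P^\top.\tag{11}$$

*Existence.* Take $P=P_{2k}^{(0)}$, $s=u$ and $q=q_P$, as (10) permits. Then $p=NP^\top$, so $(p\cdot p)I=pp^\top=qNN^\top$. Thus $q$ is admissible. Moreover $p(1)=N(1)=x[P]-x_0=\epsilon_{2k}^{(0)}-x_0$.

*Uniqueness of the value.* Let $\tilde q$ be admissible, with numerator $\tilde p$. Then $d=p/q-\tilde p/\tilde q=O(z^{-2k-1})$. By divisibility, $q\tilde q\,(d\cdot d)$ is a polynomial. It is $O(z^{-2})$, so it vanishes. Hence the real vector $d(1)$ is zero. ∎

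**Lemma A.2.** *Assume (1) with $I-M$ injective. If Algorithm 1 stops at step 3, its output equals $x^*$ and is an affine combination of $x_0,\dots,x_{2k}$.*

*Proof.* Translate so that $x^*=0$. After shifting the sequence, assume $\delta_m^{(0)}=0$. By (7), $P:=P_m^{(0)}=P_m^{(1)}$.

If $m=2j$, then (10) gives $u[z^iP]=0$ for $i\le j$. By (11), $0=u[q_P]=(M-I)q_P(M)x_0$. Hence $\epsilon_{2j}^{(0)}=q_P(M)x_0=0$.

If $m=2j+1$, then $u[z^iP]=I$ for $i\le j+1$. So $s_i=u_{i+1}-u_i$ satisfies $s[z^iP]=0$ for $i\le j$. Equation (11) gives $q_P(M)(M-I)^2x_0=0$, and hence $q_P(M)x_0=0$. The whole orbit therefore lies in the span of the data, and (11) applies to the infinite sequence $s$. Its left side vanishes, so $s[z^iP]=0$ and $u[z^iP]=I$ for all $i$.

Remove all factors $z-1$ from $q_P$ to obtain $q_1$. By injectivity, $q_1(M)x_0=0$. Then $q_1(1)I=u[q_1P]=0$, a contradiction. So $m$ cannot be odd. ∎

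### A.2 The energy identity

The positive results all follow from the next proposition.

**Proposition A.3.** *Assume (1). Let $K=I-M$ be injective, and suppose $Kh\cdot h\ge c_0\|Kh\|^2$ for all $h$. Then for every real, even, monic polynomial $G=\sum_jG_js^j$ of degree $2k$,*

$$\|\hat x_k-x^*\|\le\Big\|\sum_jG_j(I-c_0K)^jK^{2k-j}e\Big\|.$$

*Proof.* Put $n=2k$ and $y=\hat x_k-x^*$. We may assume $y\ne0$. By Lemmas A.1 and A.2, $y=q(M)e$ for an admissible $q$. By continuity, it suffices to prove the inequality with $c_0$ replaced by an arbitrary $c<c_0$.

For a polynomial $H(s)$ of degree at most $n$, define

$$U(H)=\sum_jH_j(I-cK)^jK^{n-j}e=\big[\lambda^nH(1/\lambda-c)\big]_{\lambda=K}\,e.$$

If $\deg H<n$, there is a vector $h$ with

$$U(H)=Kh,\qquad U(sH)=(I-cK)h.\tag{12}$$

For real $H$ of degree less than $n$, this gives

$$S(H):=U(sH)\cdot U(H)\ge(c_0-c)\|U(H)\|^2.\tag{13}$$

*Step 1: change of variable.* Let $r(\lambda)=q(1-\lambda)$ and $Q(s)=(s+c)^n\,r\big(1/(s+c)\big)$. Then $Q$ is monic of degree $n$, $Q(-c)\ne0$, and $U(Q)=y$. Define the vector polynomial

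$$W(z)=U\Big(\frac{Q(s)-Q(z)}{s-z}\Big).$$

With $s=1/\lambda-c$ and $z=1/\mu-c$,

$$\lambda^n\frac{Q(s)-Q(z)}{s-z}=-\mu\lambda\,\frac{r(\lambda)-r(\mu)}{\lambda-\mu}+r(\mu)\,\mu\lambda\,\frac{(\lambda/\mu)^n-1}{\lambda-\mu}.$$

Use (5) and $u_0=-Ke$. We find that $W(z)$ equals $-\mu\,p(1-\mu)$ plus $r(\mu)$ times a function holomorphic for $\mu\ne0$. The zeros of $Q$ and $r$ correspond, with multiplicities, and $r(0)=1$. Since $q$ divides $p\cdot p$, it follows that

$$Q\ \text{ divides }\ W\cdot W.\tag{14}$$

*Step 2: the zeros of $Q$ have positive real part.* Let $Q(z_0)=0$, and apply (12) to $H=Q/(s-z_0)$. Then $W(z_0)=Kh$ and $y=(I-cK)h-z_0Kh$. Since $y\ne0$ and $K$ is injective, $W(z_0)\ne0$. But $W(z_0)\cdot W(z_0)=0$ by (14), so $z_0$ is not real.

Write $Q=(s-z_0)(s-\bar z_0)H_1$ with $H_1$ real. Put $a_0=U(H_1)$ and $a_1=U(sH_1)$, so that $W(z_0)=a_1-\bar z_0a_0$. This vector is not real, so $a_0\ne0$. The imaginary part of $W(z_0)\cdot W(z_0)=0$ gives

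$$\operatorname{Re}z_0=\frac{a_1\cdot a_0}{\|a_0\|^2}=\frac{S(H_1)}{\|U(H_1)\|^2}>0.$$

*Step 3: the identity.* Put $t=U(G)$ and

$$H_z(s)=\frac{G(s)Q(z)-G(z)Q(s)}{s-z},\qquad b(z)=U(H_z).$$

We show that

$$\|t\|^2-\|y\|^2=\frac2\pi\int_{-\infty}^{\infty}\frac{S(\operatorname{Im}H_{i\omega})}{|Q(i\omega)|^2}\,d\omega,\tag{15}$$

where the imaginary part is taken coefficientwise. By (13) the right side is nonnegative, so this will finish the proof.

The vector polynomial $b$ has three properties:

- $b(z)=(y-t)z^{n-1}+O(z^{n-2})$.
- $b\equiv-GW$ modulo $Q$, so $Q$ divides $b\cdot b$ by (14).
- $U(sH_z)=z\,b(z)+Q(z)t-G(z)y$.

Let $z=i\omega$. Because $G$ is even, $G(z)$ is real. The term containing $y$ therefore disappears when we take imaginary parts:

$$U(s\operatorname{Im}H_z)=\omega\operatorname{Re}b+(\operatorname{Im}Q)\,t,\qquad U(\operatorname{Im}H_z)=\operatorname{Im}b.$$

Taking the inner product of these two vectors gives

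$$2S(\operatorname{Im}H_z)=\operatorname{Re}\big[-z\,b\cdot b+(\bar Q-Q)\,t\cdot b\big].$$

Since $\overline{Q(z)}=Q(-z)$, we obtain $2S(\operatorname{Im}H_z)/|Q(z)|^2=\operatorname{Re}\big[\Phi_+(z)+\Phi_-(z)\big]$, where

$$\Phi_+(z)=-\frac{z\,b\cdot b}{Q(z)Q(-z)}-\frac{t\cdot b}{Q(-z)},\qquad \Phi_-(z)=\frac{t\cdot b}{Q(z)}.$$

By Step 2 and the divisibility of $b\cdot b$, the function $\Phi_+$ has no pole in $\operatorname{Re}z\ge0$. By Step 2, $\Phi_-$ has no pole in $\operatorname{Re}z\le0$.

Let $\Phi$ be a real rational function with $\Phi(z)=\ell/z+O(z^{-2})$. Integration around a large half-disc gives

$$\int\operatorname{Re}\Phi(i\omega)\,d\omega=\pm\pi\ell\quad\text{if $\Phi$ has no pole in }\pm\operatorname{Re}z\ge0.\tag{16}$$

For $\Phi_+$ we have $\ell=-\|y-t\|^2-t\cdot(y-t)$. For $\Phi_-$ we have $\ell=t\cdot(y-t)$. Hence

$$\int\operatorname{Re}(\Phi_++\Phi_-)\,d\omega=-\pi\big(\|y-t\|^2+2t\cdot(y-t)\big)=\pi\big(\|t\|^2-\|y\|^2\big).$$

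This is (15). ∎

### A.3 Theoretical analysis

In Theorems 4.1 and 4.3, $K=I-M$ is monotone. Since $K+K^\top$ is positive semidefinite, $\ker K=\ker K^\top$. So $(\ker K)^\perp$ is invariant, contains $e$, and $K$ is injective on it. In those proofs we restrict to this subspace.

#### A.3.1 Nonexpansive iterations

*Proof of Theorem 4.1.* (a) The bound $\|M\|\le1$ is equivalent to $Kh\cdot h\ge\frac12\|Kh\|^2$. The polynomials

$$\Big(\frac{1+z}2\Big)^{2i}(1-z)^{2k-2i},\qquad 0\le i\le k,$$

form a basis of the polynomials whose $2k+1$ coefficients are symmetric. In the expansion of $w(z)=\sum_jw_jz^j$, the coefficient with $i=k$ is $w(1)=1$. So $w(M)e$ has the form in Proposition A.3 with $c_0=\frac12$.

(b) Let $a(z)=\sum_{j\le k}a_jz^j$ have nonnegative coefficients with sum one, and let $a^*(z)=z^ka(1/z)$. The coefficients of $a^*a$ form a symmetric weight vector, and $\|a^*(M)\|\le1$. By (a),

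$$\|\hat x_k-x^*\|\le\|a^*(M)a(M)e\|\le\|a(M)e\|.$$

(c) For an isometry, $M^ie\cdot M^je$ depends only on $|i-j|$. The convex function $w\mapsto\|w(M)e\|^2$ is then invariant under reversal of $w$. Its minimum over $\sum_jw_j=1$ is thus attained at a symmetric $w$. By Lemmas A.1 and A.2, $\hat x_k$ lies in the affine hull, so (a) gives the claim. ∎

*Proof of Corollary 4.2.* Uniform weights are symmetric. Convergence therefore follows from the mean ergodic theorem: the averages of the powers of a Hilbert space contraction converge strongly to the orthogonal projection onto its fixed vectors.

Let $m=2\lfloor k/\nu\rfloor+1$ and $a(z)=(1+z+\dots+z^{m-1})/m$. The polynomial $z^{k-\nu\lfloor k/\nu\rfloor}a(z)^\nu$ gives a symmetric weight vector. Also $\|(I-M)a(M)\|=\|I-M^m\|/m\le2/m$. This proves (4).

For sharpness, let $M\mathbf b_j=\mathbf b_{j+1}$ for $j<2k$ and $M\mathbf b_{2k}=-\mathbf b_0$. Take $v=\frac12\sum_j\mathbf b_j$, so that $e=\mathbf b_0$. Every affine combination of the iterates has error at least $(2k+1)^{-1/2}=2\|v\|/(2k+1)$.

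For EG, $A=(I-M)\,\eta^{-1}(I-\eta A)^{-1}$. The factors commute, and $\|\eta^{-1}(I-\eta A)^{-1}\|\le4L$. Since $m\ge k/\nu$, (4) gives (i).

Under the hypothesis of (ii), $A$ has closed, dense range in $(\ker A)^\perp$, so it is invertible there. Hence (i) holds for every $\nu$ with $\|v\|\le\gamma^{-\nu}\|e\|$. Choose $\nu=\lfloor\gamma k/(22L)\rfloor$ and use $8/22<\exp(-1)$. If this $\nu$ is zero, use Theorem 4.1(b) instead. ∎

#### A.3.2 Gradient descent-ascent

*Proof of Theorem 4.3.* Apply Proposition A.3 with $K=\eta A$ and $c_0=0$. This gives the inequality.

Now let $A^\top=-A$. A point of the stated affine space has error $g(A^2)e+A\tilde g(A^2)e$, where $g$ and $\tilde g$ have degree at most $k$ and $g(0)=1$. The two terms are orthogonal, so the error has norm at least $\|g(A^2)e\|\ge\|\hat x_k-x^*\|$. Finally, $\hat x_k$ itself lies in that space. ∎

*Proof of Theorem 4.4.* We first choose a polynomial, then build a game on which VEA selects it.

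*Step 1: the polynomial.* Let $Y(\lambda)=\lambda^{2\nu}T_{2k-2\nu}(i\lambda)$, where $T_j$ is the Chebyshev polynomial. Then $Y$ is real and even. Its zeros lie in $[-i,i]$, and its leading coefficient has modulus at least one. On the imaginary axis $Y$ is real, and

$$|Y(i\omega)|\le\omega^{2\nu}\ \text{ for }|\omega|\le1,\qquad |Y(i\omega)|\ge\omega^{2\nu}\ \text{ for }|\omega|\ge1.$$

The polynomial $1+Y^2$ has no zero on the imaginary axis. Its zeros are simple, since the critical points of $Y$ lie on that axis by the Gauss–Lucas theorem. They have modulus less than $2$, since $|Y(\lambda)|>1$ for $|\lambda|\ge2$.

Let $\lambda_1,\dots,\lambda_{2k}$ be the zeros with positive real part, and put $\Theta(\lambda)=\prod_j(1-\lambda/\lambda_j)$. Then $\Theta$ is real and

$$\Theta(\lambda)\Theta(-\lambda)=1+Y(\lambda)^2.$$

For $\operatorname{Re}a\ge0$, the principal value of $\int\log(|i\omega-a|^2/\omega^2)\,d\omega$ is $2\pi\operatorname{Re}a$. Apply this to the zeros of $\Theta$ and $Y$, whose leading coefficients have equal modulus:

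$$2\pi\sum_j\operatorname{Re}\lambda_j=\int\log\big(1+Y(i\omega)^{-2}\big)\,d\omega\le\tfrac23+2\log2+8\nu+2\pi\log2.$$

Here $|\omega|\ge1$ contributes at most $2/3$. On $|\omega|\le1$ we used $1+Y^{-2}\le2Y^{-2}$ and $-\int_{-1}^1\log|T_j|\le\pi\log2$, which follows from the substitution $\omega=\cos\vartheta$. Hence

$$\sum_j\operatorname{Re}\lambda_j\le3\nu.\tag{17}$$

*Step 2: a monotone operator with these eigenvalues.* Let $\mathcal V$ be the space of functions $a/\Theta$, with $a$ a real polynomial of degree less than $2k$. Give it the inner product

$$\varphi\cdot\psi=\frac1{2\pi}\int\varphi(i\omega)\psi(-i\omega)\,d\omega.$$

Define $A_1\varphi=\lambda\varphi-\ell(\varphi)$, where $\ell(\varphi)=\lim_{\lambda\to\infty}\lambda\varphi(\lambda)$. Taking real parts and using (16) gives $A_1\varphi\cdot\varphi=\ell(\varphi)^2/2\ge0$. The functions $\varphi_j=1/(\lambda-\lambda_j)$ form a complex eigenbasis, with

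$$A_1\varphi_j=\lambda_j\varphi_j,\qquad \varphi_j\cdot\varphi_j=\frac1{2\lambda_j}.$$

By (17), the positive semidefinite operator $A_1+A_1^\top$ has trace at most $6\nu$, hence Frobenius norm at most $6\nu$. In a Schur basis for $A_1$, the two operators have the same strictly upper triangular part. Therefore $\|A_1\|\le2+6\nu\le8\nu$.

*Step 3: the starting point.* Let $a$ be the polynomial of degree less than $2k$ with

$$a(\lambda_j)=Y(\lambda_j)\lambda_j^{-\nu-1/2}\quad\text{for all }j,$$

using the principal branch. It is real by conjugate symmetry. Put $v_1=a/\Theta$.

The functions $a(\lambda)/\Theta(-\lambda)$ and $Y(\lambda)\lambda^{-\nu-1/2}/\Theta(-\lambda)$ lie in the Hardy space $H^2$ of the right half-plane, and they agree at each $\lambda_j$. The first is a combination of the reproducing kernels $1/(\lambda+\bar\lambda_j)$. It is therefore the orthogonal projection of the second onto their span. Consequently,

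$$\|v_1\|^2\le\frac1{2\pi}\int\frac{Y(i\omega)^2}{1+Y(i\omega)^2}\,\frac{d\omega}{|\omega|^{2\nu+1}}\le\frac1\pi\Big(\int_0^1\omega^{2\nu-1}d\omega+\int_1^\infty\omega^{-2\nu-1}d\omega\Big)\le1.$$

Let $\tau=16\nu$. On $\mathbb R\oplus\mathcal V$ define

$$A=\tau\oplus A_1,\qquad v=\frac{\tau^{-\nu}}{\Theta(\tau)}\ \oplus\ \sqrt2\,\tau(\tau-A_1)^{-1}v_1,\qquad e=A^\nu v.$$

Then $A$ is monotone and invertible, with $\|A\|=\tau$. Since $|\Theta(\tau)|\ge1$ and $\|\tau(\tau-A_1)^{-1}\|\le2$, we have $\|v\|\le3$. Also $\Theta(A)e=1\oplus0$.

*Step 4: VEA selects $\Theta$.* The vector $e$ has a nonzero component along each of $2k+1$ eigenvectors with distinct eigenvalues. No nonzero polynomial of degree at most $2k$ in $A$ annihilates it. By Lemma A.2, the algorithm does not stop early.

Let $q(z)=\Theta((1-z)/\eta)$. By (5), at the zero $1-\eta\lambda_j$ of $q$, its numerator $p$ is a scalar multiple of

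$$\Big[\frac{\Theta(\lambda)}{\lambda-\lambda_j}\Big]_{\lambda=A}Ae=\frac{\tau}{\tau-\lambda_j}\Big(1\ \oplus\ \sqrt{2\lambda_j}\,Y(\lambda_j)\,\varphi_j\Big).$$

Here we used $v_1=\sum_ja(\lambda_j)\varphi_j/\Theta'(\lambda_j)$. The bilinear square of the vector in parentheses is $1+Y(\lambda_j)^2=0$. The zeros of $q$ are simple, so $q$ is admissible. By Lemma A.1,

$$\|\hat x_k-x^*\|=\|\Theta(A)e\|=1\ge\tfrac13(16\nu)^{-\nu}\|A\|^\nu\|v\|.$$

*Step 5: a zero-sum game.* Let $A_\pm=(A\pm A^\top)/2$ and

$$\mathcal L(\theta,\phi)=\tfrac12\theta^\top A_+\theta+\theta^\top A_-\phi-\tfrac12\phi^\top A_+\phi.$$

This function is convex-concave. In the orthonormal coordinates $(\theta\pm\phi)/\sqrt2$, its vector field is $A\oplus A^\top$. Starting at $e\oplus0$ reproduces the example. ∎

#### A.3.3 Nonlinear and noisy iterations

*Proof of Theorem 4.5.* Translate so that $x^*=0$, and let $X_j$ be the padded vectors (3). For $a\in\mathbb R^{2k}$, with sums over $0\le j<2k$,

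$$\Big\|\sum a_jx_j\Big\|^2\ge\Big\|\sum a_jx_{j+1}-\sum a_j\xi_j\Big\|^2\ge\Big\|\sum a_jx_{j+1}\Big\|^2-4kR\xi\|a\|^2.$$

The padding adds exactly $\sigma^2\|a\|^2$ to the difference of the two squared norms. Hence

$$\Big\|\sum a_jX_j\Big\|^2-\Big\|\sum a_jX_{j+1}\Big\|^2\ge(\sigma^2-4kR\xi)\|a\|^2.$$

So $X_j\mapsto X_{j+1}$ defines a linear map of norm less than one on $\operatorname{span}\{X_0,\dots,X_{2k-1}\}$. Extend it by zero on the orthogonal complement and apply Theorem 4.1(a). By symmetry, $\sum_j(2k-j)w_j^2=k\sum_jw_j^2$. Dropping the padded coordinates of the output gives the first bound.

For the second bound, take $w=a^*a$ as in the proof of Theorem 4.1(b). Then $\sum_jw_j^2\le1$. The point $\sum_jw_jx_j$ is a convex combination of the vectors $\bar x_i=\sum_{j\le k}a_jx_{i+j}$, $0\le i\le k$. These satisfy $\|\bar x_{i+1}\|\le\|\bar x_i\|+\xi$, so $\|\sum_jw_jx_j\|\le\|\bar x_0\|+k\xi$. Now take square roots in the first bound. ∎

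### A.4 Related Work

McLeod [16] proved that VEA terminates on sequences obeying a finite linear recurrence, and introduced the anticommuting matrices used in Sec A.1. Roberts [19] developed this Clifford algebra approach. The divisibility condition and the uniqueness argument come from Graves-Morris and Jenkins [8, 9]. Graves-Morris and Saff [10] analyzed convergence for a fixed column as $n\to\infty$. Gekeler [6] and others studied quadratic convergence of restarted VEA, with a gap in the proofs that is described in [21]. None of these results compares VEA with averaging at a finite step.

Reduced rank extrapolation and Anderson mixing, applied to games in [13], minimize a residual. Their usual bounds lose a condition number when converted to distances. Theorem 4.1 controls the distance directly.

Distance minimization was known to be possible in two special cases. Craig's method [5] achieves it for skew-symmetric systems (see also [11]), and circumcenters achieve it for isometries [3]. Theorems 4.3 and 4.1(c) show that Wynn's recursion computes these same points. Theorem 4.1(a) and (b) hold for arbitrary linear contractions, where the data need not determine the best average.

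The rates in Corollary 4.2 are known for methods designed for them. The constant for $\nu=1$ is that of the optimal Halpern iteration [15, 18], and the linear rate is that of restarted averaging [1]. What is new is that VEA attains them all with no schedule. The penalty in Theorem 4.5 resembles that of regularized nonlinear acceleration [20]. Step 2 of Proposition A.3 adapts Fejér's argument for the zeros of orthogonal polynomials, $H_z$ is the classical Bézoutian, and the factorization of $1+Y^2$ is borrowed from Chebyshev filter design.
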